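\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{On convergence of Markov diffusions to an arbitrary invariant
density: an explicit time change and the optimal cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\pi$ be any continuous positive density on $\R^d$ with a finite moment
of order $p>2$. An explicit random time change of an ergodic Langevin
diffusion is constructed whose transition density, divided by $\pi$, tends to
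one exponentially fast and uniformly in both space variables. The clock has
mean speed one, the rate depends only on the moment, and the mixing time is
at most linear in $d$, which is the best possible order. No derivative of
$\pi$ is assumed to exist. The same construction determines, for each target
and up to factors independent of the dimension, the least mean diffusivity
needed for a prescribed spectral profile of moderate growth. In particular,
a logarithmic Sobolev inequality can be achieved with finite mean diffusivity
if and only if $\int|x|^2\log^+|x|\,\pi(x)dx<\infty$.
\end{abstract}

\section{Introduction}

Manita and Veretennikov \cite{MV} asked for a diffusion which has a given
heavy-tailed invariant density $\pi$ and approaches it exponentially fast,
uniformly in the initial state. They wanted a rate that can be evaluated
without any bound on $\pi'$. Their setting was the half-line with
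$\pi(x)\asymp(1+x)^{-m}$, $m>3$, and their tool was a random time change.

This paper solves the problem in every dimension, for all continuous positive
densities with a moment of order $p>2$. For the densities of \cite{MV} this
condition is exactly $m>3$. The target may have any number of modes,
separated by barriers of any height. The process is given by a formula, and
it converges in the ratio sense, which is stronger than total variation.

Any process can be accelerated by multiplying its generator by a constant, so
rates must be compared at a fixed cost. As usual, the cost here is the
stationary mean of the diffusion coefficient. The least cost of a spectral
gap is known (see section 2.2), but a gap gives no control uniform in the
initial state. We find the order of the least cost for a scale of stronger
inequalities, which includes those responsible for uniform convergence. The
answer depends only on the law of the distance to the mean.

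Section 2 reviews the known recipes and the ideas borrowed here. Section 3
contains the three theorems, and section 4 contains their proofs.

\section{Quick review: known recipes}

\subsection{Recipe 1: a Langevin diffusion with a random clock}

Let $w$ be a positive probability density of class $C^1$, and let $B$ be a
Wiener process in $\R^d$. Put
\begin{equation}\label{eq:tc}
dY_t=\nabla\log w(Y_t)\,dt+\sqrt2\,dB_t,\quad
\chi_t=\int_0^t\frac{\pi}{w}(Y_s)\,ds,\quad
\beta=\chi^{-1},\quad X_t=Y_{\beta_t}.
\end{equation}
Then $X$ has generator $\pi^{-1}\dv(w\nabla\,\cdot)$ and invariant density
$\pi$. Its clock $\beta$ runs at speed $w/\pi$, whose $\pi$-mean is one.

The base density $w$ has to differ from the target. In the arXiv version of
\cite{MV} the reflected Langevin generator of $\pi$ itself is multiplied by a
function $f^2$. The invariant density of that process is proportional to
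$\pi/f^2$: although $\pi$ solves the stationary equation on $(0,\infty)$, it
has a non-zero flux at the origin. We take the question and the idea of a
time change from \cite{MV}, but do not use its theorem.

The classical choice is $w\propto\pi^{\gamma}$ \cite{RS}. For polynomial
tails and suitable $\gamma$, uniform ergodicity was proved by Fort and
Roberts \cite{FR}. Mijatovi\'c and Xie \cite{MX} recently described all
regimes of this process, assuming that $|x|^{d+r}\pi(x)$ and
$x\cdot\nabla\log\pi(x)$ have limits at infinity. General time changes are
studied by Bertazzi and Vasdekis \cite{BV}. A change of space instead of time
also gives uniform ergodicity for polynomial tails, and gives fast mixing
when the transformed target has a good shape \cite{BM}. None of these results
bounds the mixing time in terms of a moment alone.

\subsection{Recipe 2: an optimized diffusion matrix}

The one-dimensional diffusion with an affine drift \cite{BSS} has the largest
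spectral gap among diffusions of the same cost \cite{J}. In $\R^d$, Cui, Tong
and Zahm \cite{CTZ} proved, under a regularity assumption, that a unit gap
costs exactly the total variance of $\pi$. Their optimal matrix is Fathi's
Stein kernel \cite{Fa}, which is obtained from a Monge--Amp\`ere equation.
Other normalizations are treated in \cite{LPRSS}. Logarithmic Sobolev
inequalities with a variable coefficient are known for Cauchy-type laws and
under Lyapunov conditions \cite{BL,CGW}.

The closest analogue of our Theorem \ref{t1} is discrete. On a connected
graph with $k$ vertices, Olesker-Taylor and Zanetti \cite[Theorem C]{OZ}
construct a chain with mean jump rate at most one which converges to the
uniform law, in the ratio sense, in time $O(\mathrm{diam}^2\log k)$. In
Theorem \ref{t1} a moment replaces the diameter, and the dimension replaces
$\log k$.

\subsection{Tools taken from elsewhere}

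As in \cite{OZ}, our coefficient is the traffic of a family of paths. Bounding
variances along paths goes back to the method of canonical paths, see
\cite{DS}. The paths join a sample of $\pi$ to an independent noise, like the
stochastic interpolants of \cite{ABV}. Splitting a function into a local
average and a remainder is the pseudo-Poincar\'e method \cite{SC}. Sobolev
inequalities on a cube for an arbitrary measure, with its maximal function as
the weight and with constants depending on $d$, are known in harmonic
analysis, see \cite{PR}. Lemmas \ref{l1} and \ref{l2} below, and the converse
estimates in Step 9, are versions of standard arguments \cite{BGL,GMT,Gr}. We
include their proofs to keep track of the constants.

\section{The setting \& main results}

Throughout, $d\ge1$, $n=\max(d,2)$, and $\pi$ is a continuous strictly
positive probability density on $\R^d$. The same letter denotes its measure.
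Let $\xi$ have law $\pi$, and put
\[
F(r)=\P(|\xi|\ge r),\qquad V=\sum_{i=1}^d\Var(\xi_i)\le\infty .
\]
Note that $F(|\xi|)$ is uniform on $(0,1)$. The letters $C$ and $c$ denote
positive \emph{absolute} constants, which may change from line to line.

A field $M(x)$ of symmetric positive definite matrices is called
\emph{admissible} if it is continuous and
\[
\cost(M):=\int\tr M(x)\,dx<\infty .
\]
The form $\cE_M(f)=\int\nabla f\cdot M\nabla f\,dx$ on $C_c^\infty$ is
closable in $L^2(\pi)$. Its closure defines a $\pi$-reversible diffusion with
semigroup $P_t$ and generator $L=\pi^{-1}\dv(M\nabla\,\cdot)$, see
\cite{FOT}. The diffusion matrix is $M/\pi$, so the cost is the stationary
mean of its trace. Since the cost is finite, cutting off and mollifying shows
that the domain of the form contains all bounded Lipschitz functions, and
that $P_t1=1$. For a scalar $w$ we write $\cE_w=\cE_{w\Id}$. Convergence is
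measured by
\[
N(t)=\|P_t-\pi\|_{L^1(\pi)\to L^\infty(\pi)} .
\]
This is the essential supremum of $|p_t(x,y)/\pi(y)-1|$, where $p_t$ is the
transition density.

The construction uses a number $\sigma>0$ and a Student vector $Z$ with
density $c_d(1+|z|^2)^{-d-2}$. For $0<u\le1$ and $\tau>0$ put
\begin{equation}\label{eq:def}
\rho(y)=\sigma+|y|,\quad \tau_u(y)=u\big(\sigma+(1-u)|y|\big),\quad
\psi_\tau(x)=\frac{c_d\,\tau^{d+2}}{(\tau^2+|x|^2)^{d+1}} .
\end{equation}

\begin{theorem}\label{t1}
Let $\E|\xi|^p\le\sigma^p$ for some $p>2$, and put
$q=\max\big(n,\frac p{p-2}\big)$. Let $w$ be the probability density
proportional to
\begin{equation}\label{eq:w}
\int_{\R^d}\int_0^1\frac{\rho(y)^2}{F(|y|)^{1/(2q)}}\,
\psi_{\tau_u(y)}\big(x-(1-u)y\big)\,\sqrt u\,du\;\pi(y)\,dy .
\end{equation}
Then $w$ is positive and of class $C^1$. The process $X$ in \eqref{eq:tc}
does not explode, it is $\pi$-reversible, and $\beta_t/t\to1$ a.s. With
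$K=C\sigma^2$,
\begin{equation}\label{eq:main}
\sup_{x\in\R^d}\ \sup_{S:\,\pi(S)>0}
\left|\frac{\P_x(X_t\in S)}{\pi(S)}-1\right|\le8\,e^{4q-t/K},
\qquad t\ge4qK .
\end{equation}
If $X_0=\sigma Z$, then
\begin{equation}\label{eq:cold}
\chi^2\big(\mathrm{Law}(X_t)\,\big|\,\pi\big)\le e^{-2t/K},\qquad t\ge K/2 .
\end{equation}

The linear growth of the delay in \eqref{eq:main} cannot be improved. For
each $d$ there is a target with $\E|\xi|^4\le2$ such that every admissible
$M$ with $\int\|M\|_{op}\,dx\le1$ has $N(t)>1$ for all $t\le d/100$.
\end{theorem}

The last assertion covers every time change \eqref{eq:tc}, as well as every
matrix diffusion of cost one.

A \emph{profile of exponent} $\theta\in[0,1)$ is a non-increasing function
$\Lambda:(0,1]\to(0,\infty)$ such that $v^\theta\Lambda(v)$ is
non-decreasing. We say that $M$ \emph{has profile} $\Lambda$ if
\begin{equation}\label{eq:prof}
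\Lambda(\pi(S))\int_S\big(f-\pi(f)\big)^2d\pi\le\cE_M(f)
\end{equation}
for all Borel sets $S$ with $\pi(S)>0$ and all $f\in C_c^\infty$, and hence
for all $f$ in the domain. This is an inequality of Faber--Krahn type. A
constant $\Lambda$ means a spectral gap.

\begin{theorem}\label{t2}
Let $\Lambda$ be a profile of exponent $\theta$, where
$\delta:=2-n\theta>0$. If $V=\infty$, no admissible $M$ has profile
$\Lambda$. Otherwise, place the origin at $\E\xi$, take $\sigma^2=V$, and put
\begin{equation}\label{eq:I}
I=\E\big[(\sigma+|\xi|)^2\,\Lambda(F(|\xi|))\big]\le\infty .
\end{equation}
Then, with $\inf\emptyset=\infty$,
\[
c\,\delta\,I\ \le\ \inf\{\cost(M):M\text{ is admissible and has profile }
\Lambda\}\ \le\ C\delta^{-3}I .
\]
If $I<\infty$, there is also an explicit scalar field $a(x)\Id$ with profile
$\Lambda$ and $\int a\,dx\le C\delta^{-3}I$.
\end{theorem}

Write $\Ent(g)=\pi(g\log g)-\pi(g)\log\pi(g)$.

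\begin{theorem}\label{t3}
\textup{(i)} An admissible $M$ satisfying the logarithmic Sobolev inequality
\begin{equation}\label{eq:lsi}
\Ent(f^2)\le\cE_M(f)
\end{equation}
exists if and only if $\E|\xi|^2\log^+|\xi|<\infty$. In that case, with
$H=\Ent(|\cdot-\E\xi|^2)$, the infimum of the cost lies between $(V+H)/2$ and
$C(dV+H)$. In every dimension, each of these bounds is attained up to an
absolute factor.

\textup{(ii)} If an admissible $M$ has $N(T)\le1/2$, then
$\E|\xi|^2\log^+|\xi|<\infty$ and $T\cost(M)\ge c\,(V+H)$. Conversely, such
$M$ and $T$ exist if, for some $\varepsilon>0$,
\[
\E|\xi|^2\log^+|\xi|\,(\log^+\log^+|\xi|)^{1+\varepsilon}<\infty .
\]

\textup{(iii)} Let $\kappa>n/2$. An admissible $M$ with
$\sup_{t>0}t^\kappa N(t)<\infty$ exists if and only if
$\int_0^\infty rF(r)^{1-1/\kappa}\,dr<\infty$.

In all three existence statements $M$ may be taken scalar.
\end{theorem}

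\section{Proof of Theorems \ref{t1}--\ref{t3}}

Steps 1--4 establish the main inequality. Theorem \ref{t2} is completed in
Step 5, Theorem \ref{t1} in Steps 6--8, and Theorem \ref{t3} in Step 9.

\medskip\noindent
{\bf Step 1. Paths and coefficients.}
In Steps 1--4 the origin and $\sigma>0$ are arbitrary. Fix
$\alpha\in(0,3/2]$ and a profile $\Lambda$ of exponent
$\theta\le(2-\alpha)/n$ such that the number $I$ in \eqref{eq:I} is finite.
Write $F_y=F(|y|)$. The random path
\[
\Gamma_u(y)=(1-u)y+\tau_u(y)Z,\qquad0\le u\le1,
\]
runs from $y$ to $\sigma Z$. Its velocity
$\dot\Gamma_u=-y+(\sigma+(1-2u)|y|)Z$ satisfies
\begin{equation}\label{eq:speed}
|\dot\Gamma_u(y)|^2\le2\rho(y)^2(1+|Z|^2).
\end{equation}
The measure $\E[1+|Z|^2;\,\Gamma_u(y)\in dx]$ has density
\[
k_u(y,x)=\psi_{\tau_u(y)}\big(x-(1-u)y\big)
\]
and total mass $1+d/(d+2)\le2$. Define a function $W$ and a matrix field $M$
by
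\begin{align*}
W(x)&=\int\pi(dy)\,\Lambda(F_y)\rho(y)^2\int_0^1u^{\alpha-1}k_u(y,x)\,du,\\
M(x)\,dx&=\int\pi(dy)\,\Lambda(F_y)\int_0^1u^{\alpha-1}\,
\E\big[\dot\Gamma_u\dot\Gamma_u^{\mathsf T};\,\Gamma_u(y)\in dx\big]\,du
+\frac1dW(x)\,\Id\,dx .
\end{align*}
Then $W>0$, and \eqref{eq:speed} gives
\begin{equation}\label{eq:mass}
\int W\,dx\le\frac{2I}\alpha,\qquad\tr M\le3W,\qquad
\frac1d\,\cE_W\le\cE_M\le3\,\cE_W .
\end{equation}

We check that $W$ and $M$ are continuous, and that $W\in C^1$ if $\alpha>1$.
For the contribution of $u\ge\varepsilon$ this follows by dominated
convergence, because $\tau_u\ge\varepsilon\sigma$. Now let
$u<\varepsilon\le1/2$ and $|x|\le r$. If $|y|>2r+2$, then
$|x-(1-u)y|\ge1$, so $k_u$ and $\nabla_xk_u$ are bounded. On
$\{|y|\le2r+2\}$ the function $\pi(y)\Lambda(F_y)\rho(y)^2$ is bounded and
$\tau_u\asymp u$. The integrals of $k_u$ and $|\nabla_xk_u|$ over these $y$
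are therefore $O(1)$ and $O(1/u)$. So the contribution of $u<\varepsilon$ to
$W$ and $M$ is $O(\varepsilon^\alpha)$, uniformly in $|x|\le r$. If
$\alpha>1$, its contribution to $\nabla W$ is $O(\varepsilon^{\alpha-1})$.
This proves the claim. In particular, $M$ is admissible.

Next we compare the kernels. If $0<\tau\le R$ and $|b|\le R$, then
\[
\tau^2+|x-b|^2\le3(R^2+|x|^2),\qquad
R^2+|x|^2\le3(R/\tau)^2(\tau^2+|x-b|^2).
\]
Hence
\begin{equation}\label{eq:comp}
3^{-d-1}(\tau/R)^{d+2}\le\frac{\psi_\tau(x-b)}{\psi_R(x)}
\le3^{d+1}(R/\tau)^d .
\end{equation}
Put $R_u(y)=\sigma+(1-u)\rho(y)$. The number
$\tau_u/u=u\sigma+(1-u)\rho$ is at least $\sigma$ and at least $(1-u)\rho$.
Thus $uR_u/2\le\tau_u\le R_u$. Also $(1-u)|y|\le R_u$, so \eqref{eq:comp}
yields
\begin{equation}\label{eq:k}
k_u(y,\cdot)\le C^du^{-d}\psi_{R_u(y)}\ \ (0<u\le1),\qquad
k_u(y,\cdot)\ge C^{-d}\psi_{R_u(y)}\ \ (\tfrac12\le u\le1).
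\end{equation}
The factors $C^d$ will do no harm, because in Step 4 only their $n$-th root
appears.

\medskip\noindent
{\bf Step 2. The beginning of a path: a bound in mean square.}
Fix $f\in C_c^\infty$, and let $\nu$ be the law of $\sigma Z$. Put
$Q_uf(y)=\E f(\Gamma_u(y))$, so that $Q_0f=f$ and $Q_1f=\nu(f)$. Let
\[
D(y)=\int_0^1u^{\alpha-1}\,
\E\big(\nabla f(\Gamma_u(y))\cdot\dot\Gamma_u(y)\big)^2du .
\]
We have $\int_0^su^{1-\alpha}du\le2s^{2-\alpha}$. By the Cauchy--Schwarz
inequality and the definition of $M$, for $0<s\le1$,
\begin{equation}\label{eq:begin}
\big(f(y)-Q_sf(y)\big)^2\le2s^{2-\alpha}D(y),\qquad
\int\Lambda(F_y)D(y)\,\pi(dy)\le\cE_M(f).
\end{equation}

\medskip\noindent
{\bf Step 3. The rest of a path: a pointwise bound.}
We show that there is an absolute constant $A\ge1$ such that, for every $y$
and every $0<s\le1$,
\begin{equation}\label{eq:end}
\big(Q_sf(y)-\nu(f)\big)^2\le
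\frac{A^n}{\alpha^2}\,s^{2-\alpha-n}\,\frac{\cE_M(f)}{F_y\,\Lambda(F_y)} .
\end{equation}
The reason is that the paths from all points farther out than $y$ cover the
region visited by the path from $y$.

Write $\rho=\rho(y)$ and $R_u=R_u(y)$. If $|y'|\ge|y|$ and
$\rho'=\rho(y')$, then by \eqref{eq:k}
\[
\rho'^2\int_{1/2}^1u^{\alpha-1}k_u(y',\cdot)\,du
\ge C^{-d}\rho'\int_0^{\rho'/2}\psi_{\sigma+t}\,dt
\ge C^{-d}\rho\int_0^{\rho/2}\psi_{\sigma+t}\,dt .
\]
By \eqref{eq:comp}, $\psi_{\sigma+2t}\le C^d\psi_{\sigma+t}$, so the last
upper limit may be replaced by $\rho$ after changing $C$. The points $y'$
under consideration have total mass $F_y$ and satisfy
$\Lambda(F_{y'})\ge\Lambda(F_y)$. Therefore
\[
W\ge C^{-d}F_y\Lambda(F_y)\,\rho^2\int_0^1\psi_{R_u}\,du .
\]
Put $e(u)=\rho^2\int|\nabla f|^2\psi_{R_u}\,dx$. Using \eqref{eq:mass} and
$d\le2^d$, we get
\[
\bar e:=\int_0^1e(u)\,du\le C^d\,\frac{\cE_M(f)}{F_y\Lambda(F_y)} .
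\]
By \eqref{eq:speed} and \eqref{eq:k},
\[
|\partial_uQ_uf(y)|\le C^du^{-d/2}e(u)^{1/2}.
\]
The radii $R_u$ with $u\le1/2$ are within a factor two of each other. Hence
$e(u)\le C^d\bar e$ for such $u$, by \eqref{eq:comp}. On $[1/2,1]$ we use
$u^{-d/2}\le2^d$ and the Cauchy--Schwarz inequality. It follows that
\[
|Q_sf(y)-\nu(f)|\le C^d\Big(1+\int_s^1u^{-d/2}du\Big)\,\bar e^{\,1/2}.
\]
Finally, $2-\alpha-n<0$, so for $s\le u\le1$ we have
$u^{-d/2}\le u^{-n/2}\le s^{(2-\alpha-n)/2}u^{\alpha/2-1}$. The bracket is
thus at most $4\alpha^{-1}s^{(2-\alpha-n)/2}$, which proves \eqref{eq:end}.

\medskip\noindent
{\bf Step 4. The main inequality.}
Let $\pi(S)=v>0$. We split the path from $y$ at the parameter
\[
s(y)=\min\big(1,\;A(v/F_y)^{1/n}\big).
\]
Then
\begin{equation}\label{eq:s}
s(y)^{2-\alpha}\le A^2\,\Lambda(F_y)/\Lambda(v).
\end{equation}
For $F_y\le v$ this holds because $\Lambda$ is non-increasing. For $F_y>v$
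the left side is at most $A^2(v/F_y)^\theta$, and
$v^\theta\Lambda(v)\le F_y^\theta\Lambda(F_y)$.

From \eqref{eq:begin} and \eqref{eq:s},
\[
\int\big(f(y)-Q_{s(y)}f(y)\big)^2\pi(dy)\le2A^2\,\cE_M(f)/\Lambda(v).
\]
If $s(y)=1$, then $Q_{s(y)}f(y)=\nu(f)$. If $s(y)<1$, then
$A^ns(y)^{-n}=F_y/v$. In both cases \eqref{eq:end} and \eqref{eq:s} show that
\[
\big(Q_{s(y)}f(y)-\nu(f)\big)^2\le
\frac{A^2}{\alpha^2}\,\frac{\cE_M(f)}{v\,\Lambda(v)} .
\]
We integrate the last bound over $S$ and combine it with the previous one:
\[
\Lambda(v)\int_S\big(f-\nu(f)\big)^2d\pi\le C\alpha^{-2}\cE_M(f).
\]
The choice $S=\R^d$ and Jensen's inequality give
\begin{equation}\label{eq:nu}
\Lambda(1)\big(\pi(f)-\nu(f)\big)^2\le C\alpha^{-2}\cE_M(f).
\end{equation}
Since $v\Lambda(v)\le\Lambda(1)$, we may now replace $\nu(f)$ by $\pi(f)$:
\begin{equation}\label{eq:key}
\Lambda(\pi(S))\int_S\big(f-\pi(f)\big)^2d\pi\le C\alpha^{-2}\cE_M(f)
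\le3C\alpha^{-2}\cE_W(f).
\end{equation}
Take $\alpha=\min(\delta,3/2)\ge3\delta/4$. By \eqref{eq:mass}, the fields
$C\alpha^{-2}M$ and $3C\alpha^{-2}W\Id$ give both upper bounds of Theorem
\ref{t2}.

\medskip\noindent
{\bf Step 5. Truncation and the lower bound for the cost.}
From now on $M$ denotes an arbitrary admissible field, unless stated
otherwise. For $g\ge0$, let $g^*$ be its non-increasing rearrangement on
$(0,1)$ with respect to $\pi$.

\begin{lemma}\label{l1}
Let $M$ have a profile $\Lambda$ of exponent $\theta<1$. If $g\ge0$ is
Lipschitz and $\pi(g=0)\ge1/2$, then
\begin{equation}\label{eq:strong}
\int_0^1g^*(v)^2\Lambda(v)\,dv\le\frac{48}{1-\theta}
\int\nabla g\cdot M\nabla g\,dx .
\end{equation}
In particular, if $M$ has profile $2+\log(1/v)$, then
$\Ent(f^2)\le96\,\cE_M(f)$.
\end{lemma}

\begin{proof}
For $j\in\mathbb Z$ let $g_j=\min((g-2^j)^+,2^j)$ and $v_j=\pi(g>2^j)$. We
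have $\pi(g_j)\le2^{j-1}$, and $g_j=2^j$ on $\{g>2^{j+1}\}$. So
\eqref{eq:prof} gives $4^{j-1}v_{j+1}\Lambda(v_{j+1})\le\cE_M(g_j)$, where
terms with $v_{j+1}=0$ are read as zero. Moreover,
\begin{equation}\label{eq:int}
\int_0^v\Lambda(v')\,dv'\le\frac{v\Lambda(v)}{1-\theta}.
\end{equation}
The left side of \eqref{eq:strong} therefore equals
\[
\int_0^\infty2s\int_0^{\pi(g>s)}\Lambda(v)\,dv\,ds
\le\frac3{1-\theta}\sum_j4^jv_j\Lambda(v_j)
\le\frac{48}{1-\theta}\sum_j\cE_M(g_j).
\]
The last sum is $\int\nabla g\cdot M\nabla g\,dx$.

The profile $2+\log(1/v)$ has exponent $1/2$. As $vg^*(v)^2\le\pi(g^2)$,
\[
\Ent(g^2)+2\pi(g^2)\le\int_0^1g^*(v)^2\big(2+\log(1/v)\big)\,dv .
\]
Let $b$ be a median of $f\in C_c^\infty$, and let $g_\pm=(f-b)^\pm$.
Rothaus' lemma \cite[Lemma 5.1.4]{BGL} states that
$\Ent(f^2)\le\Ent((f-b)^2)+2\pi((f-b)^2)$. By subadditivity,
$\Ent((f-b)^2)\le\Ent(g_+^2)+\Ent(g_-^2)$. It remains to apply
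\eqref{eq:strong} to $g_+$ and $g_-$. The resulting inequality extends to the
whole domain by Fatou's lemma.
\end{proof}

Suppose that $M$ has profile $\Lambda$. Apply \eqref{eq:prof} with $S=\R^d$
to the truncated coordinate functions, remove the truncation, and sum. This
gives
\begin{equation}\label{eq:gap}
\Lambda(1)\,V\le\cost(M),
\end{equation}
the bound used in \cite{CTZ}. In particular $V<\infty$. Let $\E\xi=0$,
$\sigma^2=V$ and $g(x)=(|x|-2\sigma)^+$. Then $\pi(g=0)\ge3/4$,
$\rho^2\le18\sigma^2+2g^2$, and $g(\xi)=g^*(F(|\xi|))$ a.s. By
\eqref{eq:strong}, \eqref{eq:int} and \eqref{eq:gap},
\[
I\le\frac{18V\Lambda(1)+96\cost(M)}{1-\theta}
\le\frac{114}{1-\theta}\cost(M).
\]
Since $1-\theta\ge\delta/2$, Theorem \ref{t2} is proved.

\medskip\noindent
{\bf Step 6. From a profile to convergence.}

\begin{lemma}\label{l2}
Let $M$ have profile $\Lambda$, and let
$T_0=\int_0^1\frac{dv}{v\Lambda(v)}<\infty$. Then
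\[
N(t)\le8\,e^{-\Lambda(1)(t-2T_0)},\qquad t\ge2T_0 .
\]
If $\Lambda(v)=v^{-\theta}$, then also $N(t)\le8(2/(\theta t))^{1/\theta}$
for all $t>0$.
\end{lemma}

\begin{proof}
Let $f\in L^2(\pi)$ with $\|f\|_1\le1$. Put $f_t=P_tf-\pi(f)$ and
$U(t)=\|f_t\|_2^2$; we may assume $U>0$. Since $\|f_t\|_1\le2$, the set
$S=\{|f_t|>U/4\}$ satisfies $\pi(S)\le8/U$ and $\int_Sf_t^2\,d\pi\ge U/2$.
Therefore
\[
U'=-2\cE_M(f_t)\le-U\Lambda\big(\min(1,8/U)\big).
\]
For $v=8/U$ this reads $v'\ge v\Lambda(\min(1,v))$, so $U(T_0)\le8$.
Inequality \eqref{eq:prof} with $S=\R^d$ also gives $U'\le-2\Lambda(1)U$. By
symmetry of $P_t$,
\[
N(2t)=\|P_t-\pi\|_{1\to2}^2=\sup_fU(t),
\]
and the first bound follows. If $\Lambda(v)=v^{-\theta}$, then
$v'\ge v^{1-\theta}$ for all $v>0$, so $v(t)^\theta\ge\theta t$. This gives
the second bound.
\end{proof}

\noindent
{\bf Step 7. The time-changed process.}
Under the assumptions of Theorem \ref{t1}, take $\alpha=3/2$,
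$\theta=1/(2q)$ and $\Lambda(v)=v^{-\theta}$ in Steps 1--4. This is allowed
because $q\ge n$. Since $\theta p/(p-2)\le1/2$, H\"older's inequality gives
\[
I\le\big(\E\rho(\xi)^p\big)^{2/p}
\big(\E F(|\xi|)^{-1/2}\big)^{1-2/p}\le8\sigma^2 .
\]
The function \eqref{eq:w} is $W$. So $w=W/\int W$ is positive and $C^1$, and
$\int W\le11\sigma^2$. By \eqref{eq:nu} and \eqref{eq:key}, for $K=C\sigma^2$
the field $w\Id$ has profile $v^{-\theta}/K$, and
\begin{equation}\label{eq:nuw}
\big(\nu(f)-\pi(f)\big)^2\le K\cE_w(f).
\end{equation}

The drift in \eqref{eq:tc} is locally bounded, so $Y$ exists as a unique
strong solution up to explosion \cite{Ve}. It is the diffusion of the form
$\cE_w$ in $L^2(w)$. This form is irreducible. It is also recurrent, because
the constants lie in its domain and have zero energy. By the ergodic theorem,
for almost every starting point there is no explosion and
$\chi_t/t\to\int\pi\,dx=1$ a.s. The same holds for every starting point,
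since the law of $Y_s$ before explosion is absolutely continuous for each
$s>0$ by Girsanov's theorem. Hence $X_t$ is defined for all $t$, and
$\beta_t/t\to1$.

By \cite[Theorem 6.2.1]{FOT}, $X$ is the $\pi$-reversible diffusion of
$\cE_w$ in $L^2(\pi)$. Its coefficients are continuous, it is locally
non-degenerate, and it does not explode. Thus $P_tf$ is continuous for
$f\in C_b$ \cite[Chapter 10]{SV}, and the inequality
$|P_tf(x)-\pi(f)|\le N(t)\,\pi(|f|)$ holds at \emph{every} $x$. Lemma
\ref{l2} with $T_0=K/\theta=2qK$ now gives \eqref{eq:main}.

Inequality \eqref{eq:nuw} extends to bounded functions in the domain, because
their approximations may be taken uniformly bounded and $\nu\ll\pi$. The
spectral gap is at least $1/K$. So, for bounded $f$ with $\pi(f)=0$ and for
$t\ge K/2$,
\[
\nu(P_tf)^2\le K\cE_w(P_tf)\le
\sup_{\lambda\ge1/K}K\lambda e^{-2\lambda t}\,\|f\|_2^2
=e^{-2t/K}\|f\|_2^2 .
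\]
By duality, this is \eqref{eq:cold}.

\medskip\noindent
{\bf Step 8. The dimension cannot be removed.}
Take a maximal set $x_1,\dots,x_J$ in the unit ball with mutual distances at
least $1/4$. The balls of radius $1/4$ around these points cover the unit
ball, so $J\ge4^d$. Let $\pi$ be the uniform mixture of the Gaussian laws
$\mathcal N(x_i,\eta\Id)$. For small $\eta$ we have $\E|\xi|^4\le2$. The
functions $f_i=(1/8-|x-x_i|)^+$ vanish outside disjoint open balls $S_i$.
Hence, for every admissible $M$,
\begin{equation}\label{eq:pack}
\sum_i\cE_M(f_i)\le\int\|M\|_{op}\,dx .
\end{equation}
Suppose that the right side is at most one and that $N(t)\le1$. Jensen's
inequality for the spectral measure of $f_i$ gives
\[
\|f_i\|_2^2\exp\big(-t\,\cE_M(f_i)/\|f_i\|_2^2\big)
\le\pi(f_iP_tf_i)\le2\|f_i\|_1^2\le2\pi(S_i)\|f_i\|_2^2 .
\]
Taking logarithms and summing, we obtain
\[
t\ge\sum_i\|f_i\|_2^2\,\log\frac1{2\pi(S_i)} .
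\]
The right side does not depend on $M$. As $\eta\to0$ it tends to
$\frac1{64}\log(J/2)\ge\frac{d\log2}{64}>\frac d{100}$. Choosing $\eta$ small
completes the proof of Theorem \ref{t1}.

\medskip\noindent
{\bf Step 9. Proof of Theorem \ref{t3}.}
The moment conditions in the theorem do not depend on the origin, and each of
them implies $V<\infty$. Whenever $V<\infty$, we take $\E\xi=0$ and
$\sigma^2=V$.

(i) Linearizing \eqref{eq:lsi} around a constant gives
$2\Var_\pi(f)\le\cE_M(f)$, so $2V\le\cost(M)$ by \eqref{eq:gap}. Applying
\eqref{eq:lsi} to $\min(|x|,r)$ and letting $r\to\infty$ gives
$H\le\cost(M)$. This proves the lower bound and the necessity of the moment
condition.

For the converse take $\Lambda(v)=2n+\log(1/v)$. Its exponent is $1/(2n)$, so
$\delta=3/2$. The entropy inequality
$\pi(gh)\le\Ent(g)+\pi(g)\log\pi(e^h)$, with $g=|x|^2$ and
$e^h=F(|x|)^{-1/2}$, gives
\[
\E|\xi|^2\log\frac1{F(|\xi|)}\le2H+2V\log2 .
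\]
So $I\le C(dV+H)$. Theorem \ref{t2} and Lemma \ref{l1} yield \eqref{eq:lsi}
at cost at most $C(dV+H)$, and also with a scalar admissible field.

For the standard Gaussian law, Gross' inequality is \eqref{eq:lsi} with
$M(x)=2\pi(x)\Id$, whose cost is $2V$. For the mixture of Step 8 with small
$\eta$ we have $V+H\le C$, while
$\sum_i\Ent(f_i^2)\to\frac1{64}\log J>d/50$ as $\eta\to0$. By
\eqref{eq:pack}, the cost of \eqref{eq:lsi} is then at least $d/50$. So both
bounds are attained up to absolute factors.

(ii) Let $N(T)\le1/2$. Then the spectral gap is at least $T^{-1}\log2$, and
$\|P_{T/2}-\pi\|_{2\to\infty}^2=N(T)\le1/2$. Take $f$ in the domain with
$\pi(f)=0$. Write $f=f_-+f_+$, where the two terms are the spectral parts for
$-L\le\lambda$ and $-L>\lambda$. Then
\[
\|f_+\|_2^2\le\cE_M(f)/\lambda,\qquad
\|f_-\|_\infty^2\le\tfrac12e^{\lambda T}\|f\|_2^2\le Te^{\lambda T}\cE_M(f).
\]
Given $S$ with $\pi(S)=v$, put $\ell=2+\log(1/v)$ and $\lambda=\ell/(2T)$.
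Since $\ell\sqrt v\le2$,
\[
\int_Sf^2d\pi\le\big(4/\ell+2e\sqrt v\big)\,T\cE_M(f)
\le\frac{15T}\ell\,\cE_M(f).
\]
By Lemma \ref{l1}, the field $CTM$ satisfies \eqref{eq:lsi}, and part (i)
gives the first assertion.

For the converse take $\Lambda(v)=\ell(\log\ell)^{1+\varepsilon}$, now with
$\ell=\ell_0+\log(1/v)$. For large $\ell_0$ this is a profile of exponent
$1/(2n)$, and $T_0<\infty$. On the event $F(|\xi|)\le|\xi|^{-4}$ we have
$|\xi|^2\le F(|\xi|)^{-1/2}$, and $v^{-1/2}\Lambda(v)$ is integrable on
$(0,1)$. On the complementary event,
$\Lambda(F(|\xi|))\le\Lambda(|\xi|^{-4})$ and the moment assumption applies.
Hence $I<\infty$. Now use Theorem \ref{t2} and Lemma \ref{l2}.

(iii) Let $\theta=1/\kappa<2/n$ and $\Lambda(v)=v^{-\theta}$. By Fubini's
theorem,
\[
\E|\xi|^2F(|\xi|)^{-\theta}
=\frac2{1-\theta}\int_0^\infty rF(r)^{1-\theta}dr .
\]
So the integral condition means that $V<\infty$ and $I<\infty$. Its
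sufficiency follows from Theorem \ref{t2} and Lemma \ref{l2}.

Conversely, let $N(t)\le bt^{-\kappa}$ for all $t>0$. For $f$ in the domain
with $\pi(f)=0$, the spectral theorem gives $\|f-P_tf\|_2^2\le t\,\cE_M(f)$
and
\[
\|LP_sf\|_\infty\le N(s)^{1/2}\|LP_{s/2}f\|_2
\le\big(bs^{-\kappa-1}\cE_M(f)\big)^{1/2}.
\]
As $\kappa>1$, integration over $s>t$ yields
$\|P_tf\|_\infty^2\le b't^{1-\kappa}\cE_M(f)$ with $b'=4b/(\kappa-1)^2$. The
choice $t=\pi(S)^\theta$ gives
\[
\int_Sf^2d\pi\le2(1+b')\,\pi(S)^\theta\,\cE_M(f).
\]
Thus a multiple of $M$ has profile $\Lambda$, and Theorem \ref{t2} shows that
$V$ and $I$ are finite. This completes the proof. \hfill$\square$

\begin{remark}
Let $\pi$ be continuous and positive on $[0,\infty)$, with
$\pi(x)=O(x^{-m})$ for some $m>3$. Apply Theorem \ref{t1} to the even
extension of $\pi$, with $2<p<m-1$. Then $w$ is even, and $|X|$ is a
reflected diffusion which converges to $\pi$ as asked in \cite{MV}. Neither a
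lower bound on the tail nor a derivative of $\pi$ is needed.
\end{remark}

\begin{remark}
For $d\ge2$, the range $\theta<2/d$ in Theorem \ref{t2} is the largest
possible, apart from its endpoint. Testing \eqref{eq:prof} on bumps in small
balls shows that every profile of an admissible field is $O(v^{-2/d})$ as
$v\to0$. On the other hand, the necessary and the sufficient conditions in
Theorem \ref{t3}(ii) differ by a power of $\log\log|\xi|$, and that gap is
not closed here.
\end{remark}

\begin{remark}
The density $w$ need not be known exactly. If a $C^1$ probability density
satisfies $\tilde w\ge\gamma w$, then \eqref{eq:tc} with $\tilde w$ still
preserves $\pi$, and \eqref{eq:main} and \eqref{eq:cold} hold with $K/\gamma$
in place of $K$. An unknown normalizing constant of $\pi$ only changes the
unit of time. The results concern continuous-time processes under a
stationary normalization of the clock. They do not bound the work needed to
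evaluate \eqref{eq:w} or to discretize \eqref{eq:tc}.
\end{remark}

\end{document}
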